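# Non-stationary Stochastic Bandits with Local Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a disjoint linear bandit, each of $K$ arms has its own parameter in $\mathbb R^p$, and these parameters may change at different times. Existing regret bounds for this model charge every changepoint in full, even if only one arm moves. We show that when the arms undergo $\Gamma$ changes in total over a sufficiently long horizon $T$, the minimax regret is, up to logarithmic factors,
$$\sqrt{pKT}+\sqrt{p\Gamma T}+p^{1/4}\sqrt{K\Gamma T}.$$
This can be smaller by a factor $p^{1/4}$ than the optimal rate in terms of the number of changepoints. Our algorithm, Audit-Elim, attains it in polynomial time for arbitrary oblivious contexts, without knowledge of the changes and without detectability assumptions.

## 1 Introduction

In a contextual bandit problem, a player repeatedly sees features of $K$ arms, pulls one arm, and observes only that arm's reward. The disjoint linear model of Li et al. [2010] gives every arm its own regression parameter in $\mathbb R^p$. When the parameters are constant, SupLinUCB [Chu et al., 2011] has regret $\tilde O(\sqrt{pKT})$ over $T$ rounds.

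In applications the parameters change, and often only a few change at once. One product is repriced, for example, while the rest of the catalogue stays as it was. Ding, Hsieh and Sharpnack [2020] designed Multiscale-LinUCB for this setting. With $D$ changepoints, their main theorem bounds its regret by
$$O\left(\frac{(D+1)\,p\Delta\sqrt{T\log T}}{\underline\delta^{2}}+(D+1)R_{\rm LinUCB}(S_{\max})+K\Delta\sqrt{T\log T}\right).\tag{1}$$
Here $\Delta$ is the largest gap, $\underline\delta$ is the smallest change in mean reward, $S_{\max}$ is the longest stationary period, and they take $R_{\rm LinUCB}(S)=\tilde O(\sqrt{pKS})$. The theorem requires that each change be visible at every context of the two adjacent periods, that these periods be long, and that their Gram matrices be comparable.

The natural target for improving (1) is $\sqrt{pKT(D+1)}$. This is the rate obtained by restarting an optimal stationary algorithm exactly at the changepoints, and no bound in terms of $D$ alone can be better. In this paper we go below that rate by counting how many arms change. Let $m_t$ arms change at time $t$. We prove
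$$R(T)=\tilde O\Big(\sqrt{pKT(1+D_*)}\Big),\qquad D_*=\sum_{t}\min\Big\{1,\frac{m_t}{h}\Big\},\qquad h=\min\{K,\lfloor\sqrt p\rfloor\}.\tag{2}$$
A change of one arm therefore counts as only $1/h$ of a changepoint. We need none of the three requirements above. A lower bound shows that the discount $h$ is optimal up to logarithmic factors.

The gain arises because finding the arm that changed is a testing problem, whose cost per arm grows like $\sqrt p$. The estimation cost $p$ is needed only for the arm that is found. The difficulty is to test at this cost when the design is arbitrary, the noise variances are unknown, and the model under test was itself fitted to data that may contain changes.

**Related Works:** The closest results are (1) and that of Xu et al. [2020], who study the same model. Under additional assumptions and with tuned inputs, they obtain $\tilde O(p\sqrt{KT(D+1)})$ plus a term depending on a detection window, for an algorithm that restarts all arms at each alarm. Besson et al. [2022] compare local and global restarts in bandits without contexts.

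Optimal rates for an unknown number of changepoints are known for multi-armed bandits [Auer et al., 2019], for policy classes with piecewise i.i.d. contexts [Chen et al., 2019], and for linear bandits with a fixed action set [Wei and Luo, 2021]. Gerogiannis et al. [2025] give a general detection-based method under conditions on the changepoints. Hu et al. [2026] treat changing action sets and obtain the optimal dependence on $T$ and a known path length. To our knowledge, no earlier result gives the discount in (2).

We borrow several ideas. Testing on randomly preselected rounds and resetting single arms follow Ding et al. [2020]. Elimination in levels comes from Auer [2002] and Chu et al. [2011]. Random checks at many time scales come from Auer et al. [2019], Chen et al. [2019] and Wei and Luo [2021], and our blocks are those of Daniely et al. [2015]. Our sampling rule is a layered form of online leverage-score sampling [Cohen et al., 2016].

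The $\sqrt p$ rate for testing is classical [Baraud, 2002]. Kong and Valiant [2018] estimate quadratic functionals at this rate from products of independent samples. Foster et al. [2019] and Kong et al. [2020] use such estimators in stationary bandits with i.i.d. contexts. Kong et al. also prove that estimating the optimal value of a disjoint linear bandit to accuracy $a$ takes $\tilde\Omega(K\sqrt p/a^2)$ rounds, even adaptively. Our Lemma 5 is a regret counterpart of that result.

## 2 Methodology

### 2.1 Problem Formulation

Let $K,T\ge2$. At round $t$ the player sees $x_{t,1},\dots,x_{t,K}\in\mathbb R^p$, pulls an arm $I_t\in[K]$, and observes $y_{t,I_t}$, where
$$y_{t,i}=\mu_{t,i}+\eta_{t,i},\qquad \mu_{t,i}=x_{t,i}^\top\theta_{t,i}.$$
The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_i\mu_{t,i}-\mu_{t,I_t}\Big).$$
Put $m_1=0$ and $m_t=|\{i:\theta_{t,i}\ne\theta_{t-1,i}\}|$ for $t\geq 2$. The number of changepoints is $D=|\{t:m_t>0\}|$, and the number of arm changes is $\Gamma=\sum_tm_t$. With $D_*$ and $h$ as in (2),
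$$\Gamma/K\le D_*\le\min\{D,\Gamma/h\}.\tag{3}$$

### 2.2 Piecewise-stationary Environment

**Assumption 1 (Sub-Gaussian Reward).** The $\eta_{t,i}$ are independent, and $\mathbb E e^{u\eta_{t,i}}\le e^{u^2/2}$ for all $u\in\mathbb R$. Their laws are unknown and may depend on $t$ and $i$.

**Assumption 2 (Bounded Oblivious Environment).** The contexts and parameters are fixed before play. They satisfy $\|x_{t,i}\|\le1$, $|\mu_{t,i}|\le1$ and $\|\theta_{t,i}\|\le\Lambda$ for a known $\Lambda\ge1$.

The sizes and spacing of the changes are unrestricted. Throughout, $C$ and $c$ are positive universal constants, and
$$\iota=\log(2KT\Lambda),\qquad M=\lceil\log_2T\rceil+1,\qquad d=10Mp\iota,$$
$$\lambda=\frac1{T\Lambda^2},\qquad \delta=(2KT)^{-8},\qquad Y=1+\sqrt{2\log(2/\delta)}.$$
Let $r$ be the least odd integer with $r\ge8\log(1/\delta)$. Each of $M$, $Y^2$ and $r$ is $O(\iota)$.

### 2.3 Proposed Algorithm: Audit-Elim

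The algorithm runs in epochs. In an epoch that starts at round $t_0$, a *block* is an interval of rounds
$$t_0-1+[\,j2^k,(j+1)2^k),\qquad j\ge1,\ k\ge0,$$
that lies in $[t_0,T]$. There are at most $M$ block lengths and at most $2T$ blocks.

The basic component is a *monitor*. It is attached to one arm, whose index we omit, and has an accuracy $g\le1/2$. When a round is offered to it, it either pulls its arm or predicts the arm's mean. The set $\mathcal S$ of rounds offered to it is its *stream*. In the description of a monitor, sums over rounds range over $\mathcal S$.

**Prediction.** Put $\omega=g/(25Y)$. Every $t\in\mathcal S$ is assigned a layer $j_t$, whether or not the arm is pulled. Define
$$V_{t,j}=\lambda\,\mathrm{Id}+\sum_{s<t:\ j_s=j}x_sx_s^\top .$$
Let $j_t$ be the least $j\in\{0,\dots,M-1\}$ with $x_t^\top V_{t,j}^{-1}x_t>\omega^22^{-j}$, and let $j_t=M$ if there is none. Put $q_t=2^{-j_t}$. For $j_t\ge1$, define
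$$\phi_t=V_{t,j_t-1}^{-1}x_t,\qquad A_{ts}=\phi_t^\top x_s\,\mathbf 1\{s<t,\ j_s=j_t-1\}.$$
Rows of $A$ with $j_t=0$ are zero.

Thus $(Ay)_t$ is the ridge prediction we could make if all rewards in the stream were observed. The monitor estimates it $2r$ times, using independent coins $\xi_s^k\sim\mathrm{Ber}(q_s)$:
$$\hat\mu_t^k=\sum_sA_{ts}\,\frac{\xi_s^ky_s}{q_s},\qquad k=1,\dots,2r.$$
Given the rewards, these estimates are independent and have the same mean, however the parameter has changed. This is what lets us test without knowing the noise variances.

**Testing.** To audit a block $B$, let $F=\{t\in\mathcal S\cap B:j_t\ge1\}$. Using further independent coins $\zeta^k_{t,B}\sim\mathrm{Ber}(1/h)$, form the residual vectors
$$z^k=\big(h\,\zeta^k_{t,B}\,y_t-\hat\mu^k_t\big)_{t\in F}.$$
Define a matrix indexed by $F$ and a subspace of $\mathbb R^F$ by
$$\Sigma_{tt'}=\sum_s\frac{A_{ts}A_{t's}}{q_s},\qquad W=\big\{(\phi_t^\top v_{j_t})_{t\in F}:\ v_1,\dots,v_M\in\mathbb R^p\big\}.$$
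Let $H$ be the orthogonal projection onto the span of the eigenvectors of $\Sigma$ with eigenvalue greater than $h$. Let $P$ be the orthogonal projection onto $(\mathrm{Id}-H)W$. The test statistics are
$$Z_\infty=\max_{t\in F}\Big|\operatorname*{median}_{k\le r}\,(Hz^k)_t\Big|,\qquad Z_2=\operatorname*{median}_{k\le r}\,\langle Pz^k,Pz^{r+k}\rangle .$$
Both are zero if $F$ is empty.

> **Algorithm 1: Monitor**
>
> **Input:** an arm, an accuracy $g$, an audit probability $\pi$.
>
> 1. Whenever a block $B$ begins, draw $\chi_B\sim\mathrm{Ber}(\pi)$. The block is *audited* if $\chi_B=1$. Blocks that began before the monitor was created are ignored.
> 2. When offered round $t$, draw the coins $\xi_t^k$, and the coins $\zeta_{t,B}^k$ of all audited blocks $B\ni t$. If any coin equals 1, pull the arm. Otherwise predict $\hat\mu_t=\operatorname{median}_{k\le r}\hat\mu_t^k$.
> 3. Whenever an audited block ends, raise an alarm if $Z_\infty>6Y\omega$ or $Z_2>26Y^2d$.

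Steps 1 and 3 are carried out whether or not the current round is offered. Every reward with a nonzero coefficient in these formulas has been observed. A round with $j_t=0$ always results in a pull.

> **Algorithm 2: Audit-Elim**
>
> For epochs $\tau=1,2,\dots$, until round $T$:
>
> 1. Set $\epsilon=\epsilon_\tau=\iota\sqrt{\tau pK/T}$ and $g_\ell=2^{-\ell}$. Let $L$ be the number of levels $\ell\ge1$ with $g_\ell\ge\epsilon$. At each *position* $(\ell,i)\in[L]\times[K]$, create a monitor for arm $i$ with accuracy $g_\ell$ and audit probability $\pi_\ell=\epsilon h/(Kg_\ell)$.
> 2. In round $t$, set $\mathcal K_1=[K]$. For $\ell=1,\dots,L$, offer the round to the monitors $(\ell,i)$ with $i\in\mathcal K_\ell$, in increasing order of $i$. As soon as one pulls, make no further offers in this round. If all of them predict, with predictions $\hat\mu_{t,i}$, set
> $$\mathcal K_{\ell+1}=\Big\{i\in\mathcal K_\ell:\ \hat\mu_{t,i}\ge\max_{i'\in\mathcal K_\ell}\hat\mu_{t,i'}-2g_\ell\Big\}.$$
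> If no monitor pulls, pull the first arm of $\mathcal K_{L+1}$ and discard the reward.
> 3. After each round, replace every monitor that raised an alarm by a new one. Count one alarm for each replaced monitor. End the epoch as soon as some level has accumulated at least $h$ alarms.

The algorithm uses polynomially many standard matrix operations on matrices of order at most $\max\{Mp,T\}$.

## 3 Analysis

We first study one monitor, then one epoch, and then the whole run. Complete proofs are in Appendix A. For $j_t\ge1$, let $b_t=\mu_t-(A\mu)_t$ be the bias of the monitor.

**Lemma 1.** *For every stream, the following hold.*

*(a) $\sum_sA_{ts}^2/q_s\le\omega^2$ for each $t$.*

*(b) $\sum_tq_t\le d/(2\omega^2)$ and $\sum_{t,s}A_{ts}^2\le d$.*

*(c) If the parameter is constant on a block $B$, then $(b_t)_{t\in F}\in W$. If it is constant from the creation of the monitor through round $t$, then $|b_t|\le\omega/\sqrt T$.*

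Call a round $t\in\mathcal S$ *bad* if $j_t\ge1$ and $|b_t|>22Y\omega$. Call a block *heavy* if the arm's parameter is constant on it and it contains more than $d/\omega^2$ bad rounds. Given the stream, neither notion depends on the monitor's coins or noise.

**Lemma 2.** *Run a monitor on a fixed stream, and let it continue after alarms. With probability at least $1-8MT\delta$, the following all hold.*

*(a) Every prediction in a round that is not bad has error at most $g$.*

*(b) Every audited heavy block raises an alarm.*

*(c) If the parameter is constant from the creation of the monitor through round $t$, no alarm is raised at round $t$.*

*Proof Sketch.* On the range of $H$, the audit is at least as precise as the predictor. Hence $Z_\infty$ estimates $\|Hb\|_\infty$ to within $O(Y\omega)$. The rest of the bias lies in the range of $P$, which has dimension at most $Mp$ and sampling variance $O(hY^2)$ in every direction. The signal-free part of the fluctuation of $Z_2$ is therefore $\tilde O(h\sqrt p)=\tilde O(p)$. So a $1/h$ fraction of the rewards suffices to detect a total squared bias of order $p$. ∎

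**Lemma 3.** *Consider an epoch with a given starting round and $\epsilon\ge T^{-1/2}$. Let $n$ be its length, and let $\Gamma'$ be the sum of $m_t$ over its rounds. For every $\nu>0$, its expected regret is at most*
$$C\,\mathbb E\left[(\iota^3\epsilon+\nu)\,n+\frac{\iota^5pK}{\epsilon}+\frac{\iota^4p\,\Gamma'}{\nu}\right].$$
*Moreover, the probability that the epoch is ended by alarms while $\Gamma'<h$ is at most $(KT)^{-4}$.*

*Proof Sketch.* The stream of a position depends only on earlier positions, so Lemma 2 applies. A heavy block at level $\ell$ is audited with probability $\pi_\ell$, and the epoch allows only $h$ alarms at that level. This limits the expected number of heavy blocks to $\tilde O(h/\pi_\ell)$. A dyadic decomposition turns this into a bound on the number of bad rounds. ∎

Each completed epoch uses up at least one unit of $D_*$. Summing over epochs gives our main result.

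**Theorem 1.** *Under Assumptions 1 and 2, Audit-Elim satisfies*
$$R(T)\le C\log^4(2KT\Lambda)\,\sqrt{pKT(1+D_*)}.$$
*In particular,*
$$R(T)=\tilde O\Big(\min\Big\{\sqrt{pKT}+\sqrt{p\Gamma T}+p^{1/4}\sqrt{K\Gamma T},\ \ \sqrt{pKT(D+1)}\Big\}\Big).$$

**Remark 1.** Since $S_{\max}\ge T/(D+1)$, the middle term of (1) alone has order at least $\sqrt{pKT(D+1)}$. Up to logarithmic factors, Theorem 1 is therefore never worse than (1). If each changepoint affects $O(1)$ arms and $K,D\ge\sqrt p$, it gives $\tilde O(p^{1/4}\sqrt{KDT})$.

## 4 Extensions

### 4.1 A Matching Lower Bound

The following bounds hold even for algorithms that know the budget $G$. They are proved in Appendix B.

**Theorem 2.** *Let $G\ge0$ be an integer. For every algorithm, there are instances satisfying Assumptions 1 and 2, with $\Lambda=1$ and rewards in $\{-1,1\}$, for which the following hold.*

*(a) If $T\ge p^2K(1+G/h)$, some instance with $\Gamma\le G$ has*
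$$R(T)\ge c\sqrt{\frac{pKT(1+G/h)}{\log K}}.$$

*(b) If $T\ge p^2K(1+G)$, some instance with $D\le G$ has $R(T)\ge c\sqrt{pKT(1+G)}$.*

Part (b) is a standard argument. Part (a) and Theorem 1 together determine the minimax rate for local changes.

**Corollary 1.** *For $\Lambda=1$ and $T\ge p^2K(1+\Gamma/h)$, the minimax regret over instances with at most $\Gamma$ arm changes is*
$$\tilde\Theta\Big(\sqrt{pKT}+\sqrt{p\Gamma T}+p^{1/4}\sqrt{K\Gamma T}\Big).$$
*Audit-Elim attains this rate without knowing $\Gamma$.*

### 4.2 Non-stationary Multi-armed Bandit

For $p=1$ we have $h=1$ and $D_*=D$. Theorem 1 then recovers the known rate $\tilde O(\sqrt{KT(D+1)})$ [Auer et al., 2019]. Testing and estimating a single mean have the same cost, so the discount for local changes appears only in higher dimensions.

## 5 Conclusion

We determined the minimax regret of disjoint linear bandits in terms of the number of arm changes, up to logarithmic factors. The algorithm needs no information about the changes and no detectability assumption. We have not optimized constants or logarithms, and we make no empirical claims. The exact rate when $D$ and $\Gamma$ are constrained simultaneously remains open, as does the case of contexts that react to the player.

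## A Proofs for the Upper Bound

### A.1 Proof of Lemma 1

(a) Suppose $j_t\ge1$ and write $V=V_{t,j_t-1}$. By the minimality of $j_t$,
$$\sum_sA_{ts}^2=\phi_t^\top(V-\lambda\,\mathrm{Id})\phi_t\le x_t^\top V^{-1}x_t\le\omega^22^{-(j_t-1)}=2\omega^2q_t.\tag{4}$$
Every $s$ with $A_{ts}\ne0$ has $q_s=2q_t$, which proves (a).

(b) Fix $j<M$. Each round assigned to layer $j$ increases the log-determinant of that layer's matrix by at least $\log(1+\omega^22^{-j})\ge\omega^22^{-j}/2$. The total increase is at most $p\log(1+T/\lambda)\le2p\iota$. So layer $j$ contributes at most $4p\iota/\omega^2$ to $\sum_tq_t$. Layer $M$ contributes at most $T2^{-M}\le1$. Hence
$$\sum_tq_t\le 5Mp\iota/\omega^2=d/(2\omega^2).$$
Summing (4) over $t$ gives the second claim.

(c) Since $\mu_t=\phi_t^\top V\theta_t$,
$$b_t=\phi_t^\top\Big(\lambda\theta_t+\sum_{s<t:\ j_s=j_t-1}x_sx_s^\top(\theta_t-\theta_s)\Big).$$
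Suppose the parameter is constant on $B$ and $t\in F$. The terms with $s\in B$ vanish, so the vector in parentheses depends on $t$ only through $j_t$. This gives $(b_t)_{t\in F}\in W$.

If the parameter has been constant since the monitor was created, the whole sum vanishes. Then
$$|b_t|\le\lambda\|x_t\|_{V^{-1}}\|\theta_t\|_{V^{-1}}\le\sqrt\lambda\,\Lambda\,\omega=\omega/\sqrt T.\qquad∎$$

### A.2 Proof of Lemma 2

We use two standard facts.

- **(F1)** For a fixed vector $a$, we have $|a^\top\eta|\le(Y-1)\|a\|$ with probability at least $1-\delta$.
- **(F2)** The median of $r$ i.i.d. variables with variance at most $s^2$ lies within $2s$ of their mean with probability at least $1-e^{-r/8}\ge1-\delta$. This follows from the inequalities of Chebyshev and Hoeffding.

Generate the rewards and coins for all rounds and blocks, so that the statistics are defined even for blocks that are not audited. The matrices $A,\Sigma,H,P$ are deterministic. For a given block, let $A_F$ consist of the rows of $A$ indexed by $F$, and write $b=(b_t)_{t\in F}$. The definitions and Lemma 1(a) give
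$$hH\preceq H\Sigma H\preceq\Sigma,\qquad A_FA_F^\top\preceq\Sigma,\qquad \Sigma_{tt}\le\omega^2,\qquad P\Sigma P\preceq hP.\tag{5}$$
Also $\operatorname{rank}P\le Mp\le d$.

**Step 1: Reward noise.** Apply (F1) to every $\eta_t$ and every $(A\eta)_t$. By Lemma 1,
$$|y_t|\le Y,\qquad|(A\eta)_t|\le Y\omega,\qquad\|A\eta\|\le Y\sqrt d.$$
For each block, apply (F1) also to the coordinates of $H\eta_F$ and $HA_F\eta$, and to the inner products of $\eta_F$ with an orthonormal basis of the range of $P$. By (5), the rows of $H$ and of $HA_F$ have norm at most $\omega$. Therefore the vector
$$\bar z=y_F-A_Fy=b+\eta_F-A_F\eta$$
satisfies
$$\|H(\bar z-b)\|_\infty\le2Y\omega,\qquad\|P(\bar z-b)\|\le2Y\sqrt d.\tag{6}$$
The blocks have total length at most $MT$, so we have used (F1) at most $2T+3MT$ times.

**Step 2: Sampling noise.** Condition on rewards that satisfy Step 1. Each $\hat\mu_t^k$ has mean $(Ay)_t$ and variance at most $Y^2\omega^2$. By (F2),
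$$|\hat\mu_t-\mu_t|\le|b_t|+3Y\omega.$$
Since $g=25Y\omega$, this proves (a).

For each block, the vectors $z^k$ are i.i.d. with mean $\bar z$ and covariance at most $Y^2(h\,\mathrm{Id}+\Sigma)$. By (5), each coordinate of $Hz^k$ has variance at most $2Y^2\omega^2$. Then (F2) and (6) give
$$\big|Z_\infty-\|Hb\|_\infty\big|\le5Y\omega.\tag{7}$$

Put $u=\|P\bar z\|$ and $\Phi=Y^2d$. By (5), the covariance $Q$ of $Pz^k$ satisfies $Q\preceq2hY^2P$. The variables $\langle Pz^k,Pz^{r+k}\rangle$, $k\le r$, are i.i.d. with mean $u^2$ and variance
$$2(P\bar z)^\top Q(P\bar z)+\operatorname{tr}Q^2\le4hY^2u^2+4h^2Y^4Mp\le4\Phi u^2+4\Phi^2.$$
The last inequality uses $h^2\le p$. By (F2),
$$|Z_2-u^2|\le4u\sqrt\Phi+4\Phi\le u^2/2+12\Phi.\tag{8}$$
We have used (F2) at most $T+2MT$ times. The total failure probability is thus at most $8MT\delta$.

**Step 3: False alarms.** Suppose the parameter is constant from the creation of the monitor to the end of the block. Lemma 1(c) gives $\|b\|\le\omega$, so $Z_\infty\le6Y\omega$ by (7). By (6) we have $u\le3\sqrt\Phi$, so $Z_2\le26\Phi$ by (8). This proves (c).

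**Step 4: Detection.** Suppose the parameter is constant on the block and neither threshold is exceeded. By (7), $\|Hb\|_\infty\le11Y\omega$. By (8), $u^2\le76\Phi$, and then (6) gives $\|Pb\|\le11\sqrt\Phi$.

By Lemma 1(c), $(\mathrm{Id}-H)b$ lies in the range of $P$. The vector $Hb$ is orthogonal to that range. Hence $b=Hb+Pb$, and every bad round has $|(Pb)_t|>11Y\omega$. The block therefore contains at most
$$\frac{121\,\Phi}{121\,Y^2\omega^2}=\frac d{\omega^2}$$
bad rounds, so it is not heavy. This proves (b). ∎

### A.3 Proof of Lemma 3

Let the epoch occupy the rounds $[t_0,\sigma]$. Write $N_\ell$ for the value of $d/\omega^2$ at level $\ell$, so that $1\le N_\ell\le Cp\iota^3/g_\ell^2$.

**Step 1: Independence.** Give each position its own independent collection of random variables. It consists of a copy of its arm's noise for every round, uniform variables that generate the coins $\xi_t^k$, and all the variables $\zeta^k_{t,B}$ and $\chi_B$. When a position pulls, the reward uses that position's copy of the noise. Only one reward is revealed in each round, and the position is selected before it is revealed. So this construction does not change the law of the run.

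For the analysis, continue the run to round $T$, replacing monitors as usual but ignoring the rule that ends the epoch. Order the positions lexicographically. The behaviour of a position is a function of its stream and its own collection. Whether a round is offered to it is a function of the behaviour of earlier positions. By induction, its entire stream is a function of the collections of earlier positions.

For $s\ge t_0$, let $\mathcal M_{\ell,i,s}$ be a monitor that is created at round $s$, uses the stream and the collection of position $(\ell,i)$ from then on, and is never replaced. Every actual monitor agrees with one of these during its lifetime. Conditionally on the earlier collections, Lemma 2 applies to $\mathcal M_{\ell,i,s}$.

Let $\mathcal G$ be the event that the conclusions of Lemma 2 hold for all $(\ell,i,s)$. Since $L\le M\le T$,
$$\mathbb P(\mathcal G^c)\le LKT\cdot8MT\delta\le(KT)^{-4}.$$
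On $\mathcal G$, a monitor raises an alarm only if its arm changed during its lifetime. Lifetimes at one position are disjoint. So $h$ alarms at one level imply $\Gamma'\ge h$, which proves the second claim of the lemma.

**Step 2: Pulls.** Fix a level $\ell$. Fewer than $h\le K$ alarms occur at this level before round $\sigma$. Hence at most $2K$ monitors serve at this level during the epoch.

When round $t$ is offered to a monitor, the conditional probability that some $\xi_t^k$ equals 1 is at most $2rq_t$. By Lemma 1(b), these coins cause at most $2KrN_\ell$ pulls in expectation.

The event $\{\min B\le\sigma\}$ is decided before block $B$ begins. Given this event, the audit of $B$ at one position causes at most $2r\pi_\ell|B|/h$ pulls in expectation. At most $n/2^k$ blocks of length $2^k$ begin during the epoch, so the blocks that begin during it have total length at most $Mn$. The number of pulls at level $\ell$ therefore satisfies
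$$\mathbb E\,\mathrm{Pull}_\ell\le2KrN_\ell+\frac{2rM\epsilon}{g_\ell}\,\mathbb En.\tag{9}$$

**Step 3: Heavy blocks.** For an arm $i$ and a block $B$, let $s$ be the creation time of the monitor that occupies $(\ell,i)$ at round $\min B$. Let $X_{i,B}$ indicate that $\min B\le\sigma$ and that $B$ is heavy for $\mathcal M_{\ell,i,s}$.

This indicator is determined by the collections of earlier positions and the history before round $\min B$. It is therefore independent of the variable $\chi_{i,B}$ that decides whether $(\ell,i)$ audits $B$. Hence
$$\pi_\ell\,\mathbb E\sum_{i,B}X_{i,B}=\mathbb E\sum_{i,B}X_{i,B}\chi_{i,B}.$$

On $\mathcal G$, consider a pair with $X_{i,B}\chi_{i,B}=1$ and $\max B<\sigma$. Position $(\ell,i)$ raises an alarm at some round of $B$. Indeed, either its monitor is replaced before $B$ ends, or Lemma 2(b) applies. There are fewer than $h$ alarms at this level before $\sigma$, and each lies in at most $M$ blocks. So there are at most $Mh$ such pairs.

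Every other pair with $X_{i,B}\chi_{i,B}=1$ has $\sigma\in B$. The number of these is at most $\max_tU_t$, where $U_t=\sum_i\sum_{B\ni t}\chi_{i,B}$. Each $U_t$ is a sum of independent Bernoulli variables, with $\mathbb EU_t\le KM\pi_\ell\le Mh$. Thus
$$\mathbb E\max_tU_t\le\log\sum_t\mathbb Ee^{U_t}\le\log T+(e-1)Mh\le3Mh.$$
There are at most $2KT$ pairs, so $\mathcal G^c$ contributes at most 1 to the expectation. We conclude that
$$\mathbb E\sum_{i,B}X_{i,B}\le\frac{5Mh}{\pi_\ell}=\frac{5MKg_\ell}{\epsilon}.\tag{10}$$

**Step 4: Wrong predictions.** For each arm $i$, cut the epoch at the changes of that arm and at the replacements of the monitor at $(\ell,i)$. This produces at most $2K+\Gamma'$ intervals over all arms.

Fix one such interval $J$. Singletons are not heavy, so the maximal non-heavy blocks inside $J$ partition it. Each contains at most $N_\ell$ bad rounds. For each of them, the dyadic parent either is not contained in $J$ or is a heavy block inside $J$. The first case occurs at most twice for each length. The second occurs at most twice for each heavy block.

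Let $\mathrm{Err}_\ell$ count the predictions at level $\ell$ during the epoch whose error exceeds $g_\ell$. On $\mathcal G$, Lemma 2(a) gives
$$\mathrm{Err}_\ell\le N_\ell\Big(2M(2K+\Gamma')+2\sum_{i,B}X_{i,B}\Big).$$
On $\mathcal G^c$ we use $\mathrm{Err}_\ell\le KT$. Combining this with (9), (10) and $\epsilon\le g_\ell\le 1/2$ yields
$$g_\ell\,\mathbb E[\mathrm{Pull}_\ell+\mathrm{Err}_\ell]\le C\,\mathbb E\left[\iota^2\epsilon n+\frac{\iota^4pK}{\epsilon}+\frac{\iota^4p\,\Gamma'}{g_\ell}\right].\tag{11}$$

**Step 5: Regret.** In a given round, let $\ell$ be the first level at which a monitor pulls or makes a prediction with error above $g_\ell$. Put $\ell=L+1$ if there is no such level. The arm played belongs to $\mathcal K_\ell$.

All predictions at earlier levels are accurate, so an optimal arm survives those levels. If $\ell>1$, every arm of $\mathcal K_\ell$ consequently has gap at most $4g_{\ell-1}=8g_\ell$. If $\ell=1$, the gap is at most $2\le8g_1$. Since $g_{L+1}<\epsilon$, the regret of the epoch is at most
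$$8(\epsilon+\nu)n+8\sum_{\ell\le L:\ g_\ell\ge\nu}g_\ell\,(\mathrm{Pull}_\ell+\mathrm{Err}_\ell).$$
The lemma follows from (11), $L\le M$ and $\sum_{g_\ell\ge\nu}1/g_\ell\le2/\nu$. ∎

### A.4 Proof of Theorem 1

Each epoch uses fresh randomness, so Lemma 3 applies conditionally on the history before it. There are at most $T$ epochs. With probability at least $1-T^{-3}$, every epoch that is ended by alarms satisfies $\sum_tm_t\ge h$, and hence $\sum_t\min\{1,m_t/h\}\ge1$, where both sums run over its rounds. On this event there are at most $\bar\tau=1+D_*$ epochs. Epochs with a larger index thus contribute at most $2T\cdot T^{-3}\le1$ to $R(T)$.

Apply Lemma 3 to the epochs $\tau\le\bar\tau$ with $\nu=\iota^2\sqrt{\bar\tau pK/T}$. Their lengths sum to at most $T$. By (3), their values of $\Gamma'$ sum to at most $\Gamma\le K\bar\tau$. Therefore
$$R(T)\le1+C\left[\iota^4\sqrt{\bar\tau pKT}+\nu T+\iota^4\sqrt{pKT}\sum_{\tau\le\bar\tau}\frac1{\sqrt\tau}+\frac{\iota^4pK\bar\tau}{\nu}\right].$$
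Each term is $O(\iota^4\sqrt{\bar\tau pKT})$. The second statement of the theorem follows from (3) and $1/h\le1/K+2/\sqrt p$. ∎

## B Proofs for the Lower Bound

All rewards in this section are random signs with the prescribed means, so Assumption 1 holds by Hoeffding's lemma. Write $\mathrm{kl}(u,v)$ for the relative entropy between signs with means $u$ and $v$. We use the standard inequalities
$$u^2/2\le\mathrm{kl}(u,0)\le u^2\quad(|u|\le1),\qquad \mathrm{kl}(0,u)\le u^2\quad(|u|\le1/2).$$
We draw the instance at random before play. A lower bound on the average regret then holds for some fixed instance. Rounds left over at the end have zero contexts and unchanged parameters.

### B.1 The Cost of Estimation

The first construction repeats the argument of Auer et al. [2002] on orthogonal contexts, as in Chu et al. [2011].

**Lemma 4.** *Let $2\le k\le K$, $s\ge1$ and $T\ge p^2ks$. Every algorithm has $R(T)\ge c\sqrt{pksT}$ on some instance with $D\le s-1$ and $\Gamma\le k(s-1)$.*

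*Proof.* Put $n=\lfloor T/(ps)\rfloor\ge pk$ and $a=\frac14\sqrt{k/n}$. Use $s$ stationary segments, each consisting of $p$ phases of length $n$. In phase $j$, every arm has the $j$th standard basis vector as its context. Independently for each phase of each segment, draw an arm uniformly from $[k]$ and set coordinate $j$ of its parameter on that segment to $a$. All other coordinates are zero. Parameter norms are at most $a\sqrt p\le1$.

Fix a phase and condition on the past. Let $n_i$ count the pulls of arm $i$ in this phase. Let $\mathbb E_i$ refer to the case where arm $i$ was drawn, and $\mathbb E_0$ to the case where all means are zero. The chain rule and Pinsker's inequality give
$$\mathbb E_in_i\le\mathbb E_0n_i+na\sqrt{\mathbb E_0n_i/2}.$$
The average of the right side over $i\le k$ is at most $n/k+na\sqrt{n/(2k)}\le3n/4$. Each of the $ps$ phases therefore contributes regret at least $an/4=\sqrt{kn}/16$. ∎

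### B.2 The Cost of Finding the Changed Arm

**Lemma 5.** *Let $K\ge2^{17}$, $s\ge1$ and $T\ge p^{3/2}Ks$. Every algorithm has*
$$R(T)\ge c\,p^{1/4}\sqrt{KsT/\log K}$$
*on some instance with $\Gamma\le2(s-1)$.*

*Proof.* Put
$$n=\lfloor T/s\rfloor,\qquad N=\lceil256n/K\rceil,\qquad\kappa=1+2\log K,\qquad a^2=\frac{\sqrt p}{128\,\kappa N}.$$
The hypotheses imply $p^{3/2}\le N\le257n/K\le n/256$. In particular, $pa^2\le1$.

Use $s$ independent segments of length $n$. In each segment, draw $J$ uniformly from $[K]$ and $v$ uniformly from $\{\pm1\}^p$. Arm $J$ has parameter $av$, and every other arm has parameter zero. All arms share the context $x_t$, drawn independently and uniformly from $\{\pm p^{-1/2}\}^p$. At most two arms change between consecutive segments.

Fix a segment and number its rounds $1,\dots,n$. Condition on the earlier history and on the algorithm's internal randomness. Let $n_j$ count the pulls of arm $j$ in this segment.

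**Step 1: The first $N$ pulls reveal little.** Fix $J=j$. Consider the modified experiment in which arm $j$ returns fair signs after its first $N$ pulls. This modification does not change the probability of $\{n_j\ge N\}$.

Let $\mathbb P_j$ be the law of the observations in the modified experiment, averaged over $v$. Let $\mathbb P_0$ be their law when all rewards are fair signs. In this step, expectations refer to the modified experiment. Let $\mathcal F_t$ denote the observations through round $t$, and put $w_t=\mathbb E[v\mid\mathcal F_t]$. Let $u_t$ indicate that round $t$ is one of the first $N$ pulls of arm $j$. It is a function of $(\mathcal F_{t-1},x_t)$.

Let $w$ be a bounded random vector independent of $x_t$. Hoeffding's inequality gives
$$\mathbb P\big((x_t^\top w)^2>z\|w\|^2/p\ \big|\ w\big)\le2e^{-z/2}.$$
Integrating this tail over $z\ge2\log K$ shows that
$$\mathbb E\big[u_t(x_t^\top w)^2\big]\le\mathbb E\big[\beta_t\|w\|^2\big]/p,\qquad\text{where }\beta_t=2u_t\log K+4/K.\tag{12}$$
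Moreover, $\sum_t\beta_t\le2N\log K+4n/K\le\kappa N$ always holds.

The mutual information $\mathsf I(v;\mathcal F_n)$ is at most the average over $v$ of the relative entropy between the law of the observations given $v$ and $\mathbb P_0$. The chain rule and (12) with $w=v$ therefore give
$$\mathsf I(v;\mathcal F_n)\le a^2\sum_t\mathbb E\big[u_t(x_t^\top v)^2\big]\le a^2\kappa N.$$
The coordinates of $v$ are independent fair signs, so
$$\mathbb E\|w_n\|^2\le2\sum_{l=1}^p\mathsf I(v_l;\mathcal F_n)\le2\,\mathsf I(v;\mathcal F_n)\le2a^2\kappa N.\tag{13}$$

Given $(\mathcal F_{t-1},x_t)$, the next reward is a sign with mean $au_tx_t^\top w_{t-1}$. Also $w_{t-1}=\mathbb E[w_n\mid\mathcal F_{t-1},x_t]$, so Jensen's inequality gives $\mathbb E[\beta_t\|w_{t-1}\|^2]\le\mathbb E[\beta_t\|w_n\|^2]$. By the chain rule, (12) with $w=w_{t-1}$, and (13),
$$\mathrm{KL}(\mathbb P_j\,\|\,\mathbb P_0)\le a^2\sum_t\mathbb E\big[u_t(x_t^\top w_{t-1})^2\big]\le\frac{a^2\kappa N}{p}\,\mathbb E\|w_n\|^2\le\frac{2(a^2\kappa N)^2}{p}=\frac2{128^2}.$$
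Pinsker's inequality now gives $\mathbb P_j(n_j\ge N)\le\mathbb P_0(n_j\ge N)+1/128$.

**Step 2: The nonzero arm is rarely pulled.** At most $n/N\le K/256$ arms can each be pulled $N$ or more times. Averaging Step 1 over $j$, we obtain in the original experiment
$$\mathbb En_J\le N+n\Big(\frac1{256}+\frac1{128}\Big)\le\frac n{64}.$$

**Step 3: Regret.** The variable $\rho_t=x_t^\top v$ is symmetric, with $\mathbb E\rho_t^2=1$ and $\mathbb E\rho_t^4\le3$. Hölder's inequality gives $\mathbb E|\rho_t|\ge1/\sqrt3$. The optimal expected reward on the segment is therefore
$$a\sum_t\mathbb E\max\{\rho_t,0\}\ge an/4.$$
By the Cauchy–Schwarz inequality, the algorithm's expected reward is
$$a\,\mathbb E\sum_t\mathbf 1\{I_t=J\}\rho_t\le a\sqrt{n\,\mathbb En_J}\le an/8.$$
The total regret is at least $san/8$. The claim follows from $N\le257n/K$ and $n\ge T/(2s)$. ∎

### B.3 Proof of Theorem 2

Part (b) is Lemma 4 with $k=K$ and $s=G+1$.

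For part (a), put $s=\lfloor G/2\rfloor+1$. Since $h\le K$ and $h\le\sqrt p$, the hypothesis on $T$ implies
$$T\ge p^2K,\qquad T\ge2p^2s,\qquad T\ge p^{3/2}Ks.$$
Apply Lemma 4 once with $K$ arms and one segment, and once with two arms and $s$ segments. Both instances have $\Gamma\le G$, and one of them has regret at least $c\sqrt{pT(K+G)}$. This proves (a) when $h=K$ or $K<2^{17}$, because $K/h$ is then bounded by a universal constant.

In the remaining case, $K\ge2^{17}$ and $h=\lfloor\sqrt p\rfloor\ge\sqrt p/2$. Lemma 5 gives an instance with $\Gamma\le G$ and regret at least $c\sqrt{pKTG/(h\log K)}$. Taking the larger of this bound and $c\sqrt{pKT}$ proves (a). ∎
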